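# Label Stability of Large-Margin Classifiers: The Exact Rate for Least Squares and Its Failure for Every Monotone Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier is hypothesis stable if adding or deleting one training observation rarely changes a predicted label. Distribution-free bounds of this kind are classical for local rules. For large-margin classifiers, the standard stability theory controls the real-valued score but not its sign. We determine the worst-case label stability of linear classifiers for the squared loss and for all monotone convex losses. (i) For least squares and ridge regression in dimension $d$, the label of any point changes $O(\sqrt{dn})$ times in expectation over $n$ observations. This needs no assumption on margins, moments or conditioning. (ii) For any fixed positive ridge penalty, the worst-case expected number of changes between sample sizes $n$ and $n+k$ is of exact order $\min\{k,\,1+k\sqrt{d/(n+k)}\}$. Apart from unavoidable exceptional sample sizes, the labels are therefore stable precisely when $d=o(n)$. The recently proved asymptotic Gotsman–Linial conjecture covers only $d=o(\sqrt n)$. (iii) For every non-increasing convex classification-calibrated loss, including the hinge, logistic and exponential losses, no distribution-free bound tends to zero, even for linearly separable data in dimension four.

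## 1 Introduction

A classifier is usually refitted whenever its training data change, and its users see only the labels that it assigns. A label that is reversed by one observation is hard to defend to the person who receives it. This concern has been studied as prediction churn in deployed systems (Milani Fard et al., 2016) and as leave-one-out unfairness (Black and Fredrikson, 2021). It also arises when a scientific conclusion rests on the sign of a regression coefficient (Broderick et al., 2020).

In the literature, the probability that one observation changes the label of a new input is known as *hypothesis stability*. Rogers and Wagner (1978) and Devroye and Wagner (1979) bounded it, for all distributions at once, for local rules and certain potential function rules. Procedures that fit a global model have proved harder. Kearns and Ron (1999) turned to the weaker notion of error stability, and Kutin and Niyogi (2002, Section 7) listed the stability of commonly used algorithms among their open questions. Bousquet and Elisseeff (2002) proved that regularization stabilizes the score, and hence Lipschitz functions of the score. The results of Caponnetto and Rakhlin (2006), Arsov et al. (2019) and Kur et al. (2023), when applied to a surrogate loss, also concern real-valued quantities. Such results say little about labels when many inputs lie near the decision boundary. Soloff et al. (2024) avoid this difficulty by bagging and returning a set of labels. Apart from special cases such as the hard-margin support vector machine (Kutin and Niyogi, 2002, Theorem 6.7), it has to our knowledge remained open which of the standard large-margin classifiers have stable labels for all distributions, and at what rate.

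In this article, we answer this question for linear classifiers with the squared loss or a monotone convex loss. The two cases behave in opposite ways.

For the squared loss, the instability per observation is of order $\sqrt{d/n}$ in the worst case, once it is averaged over a window of about $\sqrt{n/d}$ consecutive sample sizes. Both the rate and the window length are optimal. The strongest earlier tool is the bound on the average sensitivity of polynomial threshold functions conjectured by Gotsman and Linial (1994), approached by Kane (2014a), and proved in asymptotic form by OpenAI (2026). It yields the rate $d/\sqrt n$, which is vacuous for $d\ge\sqrt n$. Our proof uses two other properties of least squares. The direction in which an observation moves a prediction is the same before and after that observation is included. Moreover, these directions form a class of Vapnik–Chervonenkis (VC) dimension $O(d)$.

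For every non-increasing convex calibrated loss, we construct linearly separable distributions in $\mathbb R^4$ on which each new observation has a constant probability of moving the test error between zero and almost one half. This persists over all sample sizes from $n$ to $2n$, so averaging does not help.

The rest of the article is organized as follows. Section 2 reviews large-margin classifiers and defines label instability. Section 3 gives the results for least squares, and Section 4 treats monotone losses. Section 5 contains a brief discussion. All proofs are in the Appendix.

## 2 Large-Margin Classifiers and Their Labels

Let $(X_i,Y_i)$, $i\ge0$, be i.i.d. from a distribution $\mathcal P$ on $\mathbb R^d\times\{1,-1\}$. Given a convex loss $L$ and a penalty $\lambda>0$, the large-margin classifier based on $m$ observations is $x\mapsto\mathrm{sign}(x^T\widehat\theta_m)$, where

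$$\widehat\theta_m=\arg\min_{\theta\in\mathbb R^d}\Big\{\sum_{i=1}^mL(Y_iX_i^T\theta)+\frac\lambda2\|\theta\|^2\Big\}.\tag{1}$$

We set $\mathrm{sign}(0)=1$ and write $\mathrm{Err}(\theta)=P\{Y_0\ne\mathrm{sign}(X_0^T\theta)\}$ for the test error. Common choices of $L$ are the squared loss $(1-u)^2/2$, the hinge loss $(1-u)_+$, the logistic loss $\log(1+e^{-u})$ and the exponential loss $e^{-u}$.

**Definition 1** *The label instability at sample size $m$ is $\beta_m=E[\beta_m(X_0)]$, where*

$$\beta_m(x_0)=P\big\{\mathrm{sign}(x_0^T\widehat\theta_{m+1})\ne\mathrm{sign}(x_0^T\widehat\theta_m)\big\}.$$

This is the classical hypothesis stability for the 0–1 loss. The sum $\sum_{m=n}^{n+k-1}\beta_m(x_0)$ is the expected number of times that the label of $x_0$ changes as the sample grows from size $n$ to size $n+k$. We also write $\beta_m'$ for the replace-one version, which compares two samples of size $m+1$ that share their first $m$ observations and have independent last observations. The triangle inequality gives $\beta'_m\le2\beta_m$.

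## 3 Stability of Least Squares

In this section, we first bound the number of label changes for an arbitrary fixed data set. We then pass to i.i.d. samples and show that the resulting rate is exact.

### 3.1 Label Changes for a Fixed Data Set

We allow real responses, so that an observation is $z=(x,y)\in\mathbb R^d\times\mathbb R$. Fix a positive semi-definite matrix $\Lambda$. For a finite collection $S$ of observations, define

$$M_S=\Lambda+\sum_{(x,y)\in S}xx^T,\qquad\widehat\theta_S=M_S^{+}\sum_{(x,y)\in S}yx,\tag{2}$$

where $M_S^+$ is the pseudo-inverse. The choice $\Lambda=\lambda I$ gives (1) with the squared loss. The choice $\Lambda=0$ gives minimum-norm least squares, and other singular choices allow an unpenalized intercept. Fix $x_0\in\mathbb R^d$ and a threshold $\tau\in\mathbb R$, and let

$$F(S)=\mathrm{sign}(x_0^T\widehat\theta_S-\tau).$$

When $\Lambda$ is positive definite, define

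$$s_S(z)=\mathrm{sign}\big\{(x^TM_S^{-1}x_0)(y-x^T\widehat\theta_S)\big\},\qquad\psi_S(z)=\mathbb 1\{F(S)=s_S(z)\}.\tag{3}$$

Here $s_S(z)$ is the direction in which $z$ moves the prediction at $x_0$, and $\psi_S(z)$ indicates whether this direction agrees with the current label. We write $S+z$ for $S$ with $z$ appended.

**Lemma 1** *Suppose that $\Lambda$ is positive definite. For every $S$ and $z$,*

$$\mathbb 1\{F(S+z)\ne F(S)\}=\psi_{S+z}(z)-\psi_S(z).\tag{4}$$

The right side of (4) compares a function at a point inside the sample with its counterpart at a point outside the sample. It is thus a generalization gap. Although $M_S$ has order $d^2$ free entries, $\psi_S$ depends on $S$ only through one sign and two vectors in $\mathbb R^d$. This leads to Theorem 1, in which data points are identified with their indices. Throughout, $C_0$ is a fixed absolute constant.

**Theorem 1** *Let $z_1,\dots,z_N$, $\Lambda$, $x_0$ and $\tau$ be arbitrary.*

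*(a) If $S$ is a uniformly random subset of $\{1,\dots,N\}$, then*

$$\sum_{i=1}^NP\big\{F(S\cup\{i\})\ne F(S\setminus\{i\})\big\}\le2C_0\sqrt{dN}.\tag{5}$$

*(b) Let $A_m$ be the set of the first $m$ indices in a uniformly random ordering. For $0\le n<n+k\le N$,*

$$\sum_{m=n}^{n+k-1}P\{F(A_{m+1})\ne F(A_m)\}\le1+C_0\sum_{m=n}^{n+k-1}\bigg(\sqrt{\frac d{m+1}}+\sqrt{\frac d{N-m}}\bigg).\tag{6}$$

*In particular, the label changes at most $1+4C_0\sqrt{dN}$ times in expectation over the whole data set.*

The proofs of Lemma 1 and Theorem 1 are in Appendix A.1.

**Remark 1** *Taking $x_0$ to be a coordinate vector gives the same bounds for the sign of a regression coefficient. Taking $x_0=x-x'$ gives them for the order of the scores of two inputs. By averaging over pairs, they also hold for the fraction of reversed pairs in a ranking of any number of inputs.*

### 3.2 The Exact Worst-Case Rate

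We now return to i.i.d. samples. A simple example shows what form a distribution-free bound can take.

**Toy Example:** Let $d=1$ and $n\ge2$. Let $V=1$ with probability $1-1/n$ and $V=-(n-1/2)$ otherwise. Let $Y$ be an independent uniform sign, and put $X=YV$. The least squares coefficient has the sign of $\sum_iV_i$. Suppose that exactly one of $V_1,\dots,V_n$ is negative and that $V_{n+1}=1$. Then this sum moves from $-1/2$ to $1/2$, and every label is reversed. Hence

$$\beta_n\ge(1-1/n)^n\ge1/4.\tag{7}$$

Thus a distribution can be tuned to make any one sample size unstable. Theorem 2 shows that such exceptions contribute at most one expected change in total to any window.

**Theorem 2** *Consider the estimator (2) with any fixed $\Lambda$. For every distribution, every $x_0$, and all $n\ge0$ and $k\ge1$,*

$$\sum_{m=n}^{n+k-1}\beta_m(x_0)\le1+C_0\sum_{m=n}^{n+k-1}\sqrt{\frac d{m+1}}\le1+2C_0k\sqrt{\frac d{n+k}}.\tag{8}$$

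**Corollary 1** *In the setting of Theorem 2, let $n\ge1$. Let $T$ be either uniform on $\{n,\dots,n+k-1\}$ with $k\ge\sqrt{n/d}$, or Poisson with mean $n$. Then*

$$E[\beta_T(x_0)]\le(1+C_0)\sqrt{d/n}.$$

Both statements are proved in Appendix A.2. They hold for $\beta_m$ after integrating over $x_0$. By Markov's inequality, $\beta_m\le(1+C_0)\epsilon^{-1}\sqrt{d/n}$ for all but a fraction $\epsilon$ of the sample sizes in any such window.

Theorem 3 below shows that (8) cannot be improved in any regime.

**Theorem 3** *Consider (1) with the squared loss and any $\lambda>0$. For all $d,N\ge1$, there is a finitely supported distribution on $\mathbb R^d\times\{1,-1\}$ such that*

$$\beta_m\ge\frac1{108}\min\big\{1,\sqrt{d/m}\big\}\quad\text{for all }1\le m\le N.\tag{9}$$

*Consequently, for all $d,n,k\ge1$, and up to absolute constant factors,*

$$\sup_{\mathcal P}\sum_{m=n}^{n+k-1}\beta_m\asymp\min\bigg\{k,\ 1+k\sqrt{\frac d{n+k}}\bigg\}.\tag{10}$$

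The proof, in Appendix A.3, makes the Gram matrix tridiagonal so that one fitted coefficient factors into $d-1$ random walks. It also covers $\lambda=0$: in that case (9) holds with the constant $1/216$ for all $4\le m\le N$ satisfying $d\le m/(6\log m)$.

Together, Corollary 1 and Theorem 3 show that, with a Poisson sample size of mean $n$, ridge labels are stable uniformly over distributions if and only if $d=o(n)$.

### 3.3 Relationship with Polynomial Threshold Functions

For positive definite $\Lambda$, Cramer's rule shows that $\det(M_S)(x_0^T\widehat\theta_S-\tau)$ is a polynomial of degree at most $d$ in the inclusion indicators of the observations. The left side of (5) is the average sensitivity of the sign of this polynomial. OpenAI (2026) proved that the sign of any polynomial of degree at most $d$ on the $N$-dimensional cube has average sensitivity at most $8d\sqrt N$. For general polynomials with $d\le\sqrt N$, this order is attained (Gotsman and Linial, 1994). Theorem 1 gains a factor of $\sqrt d$ for least squares, so it cannot be deduced from the degree alone.

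The degree bound does have one advantage. If each Boolean variable selects one of two independent copies of an observation, it gives $\beta'_m\le8d/\sqrt{m+1}$ at every $m$. Our bound on $\beta'_m$ has the smaller order $\sqrt{d/m}$, but it holds on average over a window.

Our argument is related to the classical proof that a unate Boolean function has average sensitivity at most $\sqrt N$; see O'Donnell (2014). There, each variable acts in one fixed direction. Kane (2014b) extended that proof to intersections of half-spaces, where finitely many patterns of directions occur. In Lemma 1 the pattern varies with the sample, and it is controlled through its VC dimension.

## 4 Instability of Monotone Losses

This section shows that the other standard losses admit no analogue of Theorem 2. We require two conditions.

(L1) The loss $L:\mathbb R\to[0,\infty)$ is convex and non-increasing.

(L2) The loss $L$ is differentiable at zero, with $L'(0)<0$.

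For a convex loss, Assumption (L2) is equivalent to classification calibration (Bartlett et al., 2006). Both assumptions hold for the hinge, squared hinge, logistic and exponential losses, and for the large-margin unified machines of Liu et al. (2011). The squared loss fails only the monotonicity in (L1).

**Theorem 4** *There is an absolute constant $n_0$ with the following property. Suppose Assumptions (L1) and (L2) hold, let $n\ge n_0$, and let $\mathcal G$ be a finite set of positive penalties. Then there is a finitely supported, linearly separable distribution on $\mathbb R^4\times\{1,-1\}$ such that, for every $n\le m\le2n$,*

$$P\big\{|\mathrm{Err}(\widehat\theta_{m+1})-\mathrm{Err}(\widehat\theta_m)|\ge0.45\big\}\ge0.23,\qquad\beta_m\ge0.1,\qquad\beta_m'\ge0.1.\tag{11}$$

*This holds however the penalty of each fit is selected from $\mathcal G$, for example by cross-validation.*

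The first inequality in (11) rules out even the error stability of Kearns and Ron (1999). On the distribution in Theorem 4, the label of a random input changes at least $n/10$ times in expectation between sample sizes $n$ and $2n$. On the same distribution, its least squares label changes $O(\sqrt n)$ times.

The proof is in Appendix A.4. Under a monotone loss, an observation of very large norm acts as a one-sided constraint, while observations of very small norm contribute a nearly linear term. The estimator then approximates a projection onto a polyhedral cone. We use a cone with many narrow faces, so that one new observation moves the projection to a different face. Each face is tilted slightly in a fourth coordinate, and the tilt determines the label of about half of the population. Constructions that assign different roles to different atoms were used against convex losses by Long and Servedio (2010). Gärtner et al. (2012) used polytopes with many faces to produce long regularization paths for the support vector machine.

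## 5 Discussion

This paper determines the worst-case hypothesis stability of ridge classification for all dimensions and all windows of sample sizes. It also shows that no monotone convex calibrated loss has distribution-free stable labels. The squared loss is often criticized in classification for penalizing observations that are classified correctly with a large margin. Our results show that a convex calibrated loss must impose some penalty of this kind if (1) is to have stable labels for all distributions.

Several questions remain. Theorem 2 holds the penalty in (1) fixed across the window, and we have not treated penalties that vary within it. For the replace-one instability, we do not know whether the rate $\sqrt{d/m}$ holds at every sample size. Theorem 4 concerns classifiers without an intercept and uses inputs of very different norms. It does not address uniformly bounded inputs with a fixed penalty. Finally, our results do not cover losses that are neither monotone nor quadratic, such as $|1-u|$.

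# Appendix: Technical Details

## A.1. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1:** For $z=(x,y)$, put

$$h=x^TM_S^{-1}x\ge0,\qquad a=x^TM_S^{-1}x_0,\qquad r=y-x^T\widehat\theta_S.$$

Since $M_{S+z}=M_S+xx^T$, we have the standard update formulas

$$M_{S+z}^{-1}x=\frac{M_S^{-1}x}{1+h},\qquad\widehat\theta_{S+z}-\widehat\theta_S=rM_{S+z}^{-1}x.$$

Therefore

$$x^TM_{S+z}^{-1}x_0=\frac a{1+h},\qquad y-x^T\widehat\theta_{S+z}=\frac r{1+h},\qquad x_0^T(\widehat\theta_{S+z}-\widehat\theta_S)=\frac{ar}{1+h}.$$

The first two identities give $s_{S+z}(z)=s_S(z)=\mathrm{sign}(ar)$. If $F(S+z)=F(S)$, both sides of (4) are thus zero. Otherwise, the third identity shows that $ar\ne0$ and $F(S+z)=\mathrm{sign}(ar)=-F(S)$. Both sides of (4) then equal one. ∎

Before proving Theorem 1, we give an intermediate result. Every $\psi_S$ belongs to the class

$$\Psi=\Big\{(x,y)\mapsto\mathbb 1\big[\sigma=\mathrm{sign}\{(x^Tu)(y-x^T\theta)\}\big]:\ \sigma\in\{1,-1\},\ u,\theta\in\mathbb R^d\Big\}.$$

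For a nonempty $A\subset[N]=\{1,\dots,N\}$, write $P_A\psi=|A|^{-1}\sum_{i\in A}\psi(z_i)$.

**Lemma 2** *There is an absolute constant $C_0$ such that, for any $z_1,\dots,z_N$,*

$$E\sup_{\psi\in\Psi}\sum_{i=1}^N\varepsilon_i\psi(z_i)\le C_0\sqrt{dN},\qquad E\sup_{\psi\in\Psi}|P_A\psi-P_{[N]}\psi|\le C_0\sqrt{d/m}.$$

*Here the $\varepsilon_i$ are independent uniform signs, and $A$ is a uniformly random subset of $[N]$ of size $m\ge1$.*

**Proof of Lemma 2:** A function in $\Psi$ is determined by $\sigma$ and by the four half-spaces $\{\pm x^Tu\ge0\}$ and $\{\pm(y-x^T\theta)\ge0\}$. Half-spaces through the origin of $\mathbb R^{d+1}$ have VC dimension $d+1$. By Sauer's lemma, $\Psi$ induces at most $2\{eq/(d+1)\}^{4(d+1)}$ patterns on $q\ge d+1$ points. This is less than $2^q$ when $q=30(d+1)$, so the VC dimension of $\Psi$ is at most $60d$.

We use the following standard chaining bounds (Wainwright, 2019, Example 5.24; Vershynin, 2018, Theorem 8.3.23). For a class of $\{0,1\}$-valued functions with VC dimension at most $v$, the expected supremum of the Rademacher sum on any $N$ fixed points is at most $c\sqrt{vN}$. The expected uniform deviation of the empirical mean of $m$ i.i.d. points from the true mean is at most $c\sqrt{v/m}$. Here $c$ is absolute. The first bound proves the first claim.

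For the second claim, we compare sampling with and without replacement, as in Hoeffding (1963). Draw $I_1,\dots,I_m$ independently and uniformly from $[N]$, and choose $A$ uniformly among the $m$-subsets containing them. By symmetry, $A$ is uniformly distributed, and each $I_l$ is uniform on $A$ given $A$. Hence $P_A\psi=E[m^{-1}\sum_l\psi(z_{I_l})\mid A]$. Jensen's inequality reduces the claim to the i.i.d. bound. ∎

**Proof of Theorem 1:** We first reduce to positive definite $\Lambda$. There are finitely many subsets $S$, so we can choose $\tau'<\tau$ such that no value $x_0^T\widehat\theta_S$ lies in $[\tau',\tau)$. Replacing $\tau$ by $\tau'$ preserves $F$ and removes all ties. The vector $\sum_Syx$ lies in the range of $M_S$, so

$$(M_S+\epsilon I)^{-1}\sum_Syx\to\widehat\theta_S\quad\text{as }\epsilon\downarrow0.$$

Replacing $\Lambda$ by $\Lambda+\epsilon I$ for small $\epsilon$ therefore also preserves $F$ on every subset.

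For part (a), let $\varepsilon_i=1$ if $i\in S$ and $\varepsilon_i=-1$ otherwise. Conditioning on $S\setminus\{i\}$ and applying Lemma 1 gives

$$2E[\varepsilon_i\psi_S(z_i)]=E\big[\psi_{S\cup\{i\}}(z_i)-\psi_{S\setminus\{i\}}(z_i)\big]=P\big\{F(S\cup\{i\})\ne F(S\setminus\{i\})\big\}.$$

Summing over $i$ and using the first bound in Lemma 2 proves (5).

For part (b), define $\Phi_m=E[P_{[N]}\psi_{A_m}]\in[0,1]$. Let $I$ be the index in position $m+1$ of the ordering. Given $A_{m+1}$, it is uniform on $A_{m+1}$. Given $A_m$, it is uniform on $[N]\setminus A_m$. Lemmas 1 and 2 now give

$$\begin{aligned}
P\{F(A_{m+1})\ne F(A_m)\}&=E[\psi_{A_{m+1}}(z_I)]-E[\psi_{A_m}(z_I)]\\
&=E[P_{A_{m+1}}\psi_{A_{m+1}}]-E[P_{[N]\setminus A_m}\psi_{A_m}]\\
&\le\Phi_{m+1}-\Phi_m+C_0\sqrt{\frac d{m+1}}+C_0\sqrt{\frac d{N-m}}.
\end{aligned}$$

When we sum over $m$, the differences telescope to $\Phi_{n+k}-\Phi_n\le1$. This proves (6). The last claim follows from $\sum_{j=1}^Nj^{-1/2}\le2\sqrt N$. ∎

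## A.2. Proofs of Theorem 2 and Corollary 1

Draw $N\ge n+k$ i.i.d. observations and order them by an independent uniform permutation. The reordered sequence is again i.i.d. Apply (6) conditionally on the observations, take expectations, and let $N\to\infty$. This gives the first inequality in (8). The second follows from

$$\sum_{j=n+1}^{n+k}j^{-1/2}\le2(\sqrt{n+k}-\sqrt n)\le\frac{2k}{\sqrt{n+k}}.$$

For uniform $T$, Corollary 1 follows from (8) and $1/k\le\sqrt{d/n}$.

For Poisson $T$, let $p_m=P(T=m)$. By unimodality, $\{m:p_m>s\}$ is a finite interval for each $0<s<\max_mp_m$. Apply the first inequality in (8) to this interval and integrate over $s$ to obtain

$$E[\beta_T(x_0)]\le\max_mp_m+C_0E\sqrt{d/(T+1)}.$$

The result follows from $\max_mp_m\le n^{-1/2}$, $E[(T+1)^{-1}]\le1/n$ and Jensen's inequality. ∎

## A.3. Proof of Theorem 3

Let $B$ be a sum of $l\ge0$ independent uniform signs. The central binomial estimate gives

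$$P(B\in\{0,1\})=P(B\in\{-1,0\})=2^{-l}\binom l{\lfloor l/2\rfloor}\ge\{2(l+1)\}^{-1/2}.\tag{A.1}$$

For $d=1$, take $X\equiv1$ and $Y$ uniform. The label is $\mathrm{sign}(\sum_iY_i)$, so (A.1) gives $\beta_m\ge1/(4\sqrt m)$. We now assume $d\ge2$ and proceed in three steps.

*Step 1: the distribution.* The fit with a positive definite penalty matrix $\Lambda$ on inputs $x$ makes the same predictions as the fit with $\lambda I$ on inputs $\lambda^{1/2}\Lambda^{-1/2}x$. We may therefore choose $\Lambda$ freely. Let $D=d-1$, let $e_1,\dots,e_d$ be the standard basis, and put $e_0=0$. Take

$$\Lambda=\frac18\Big\{\sum_{j=1}^D(e_j-e_{j-1})(e_j-e_{j-1})^T+e_de_d^T\Big\},$$

which is positive definite. Let $c_+=1/2$ and $c_-=(1+\sqrt2)/2$, so that $c_\pm(1-c_\pm)=\pm1/4$. Let $V$ take the following values:

- $v_{j,\pm}=c_\pm e_{j-1}+(1-c_\pm)e_j$ for $1\le j\le D$, each with probability $1/(6D)$;
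- $e_D+e_d$, with probability $1/3$;
- $\kappa e_d$, with probability $1/3$, where $\kappa>0$ is chosen below.

Let $Y$ be an independent uniform sign, and put $X=YV$. In a given sample, let $K$ be the number of copies of $e_D+e_d$. Let $B_j$ be the number of copies of $v_{j,+}$ minus the number of copies of $v_{j,-}$, and put $\xi_j=B_j/4-1/8$. Then $\xi_j\ne0$, and $\xi_j>0$ exactly when $B_j\ge1$.

*Step 2: the last coefficient.* First set $\kappa=0$. The matrix $M=\Lambda+\sum_iV_iV_i^T$ is tridiagonal, with $M_{j-1,j}=\xi_j$ for $2\le j\le D$ and $M_{D,d}=K$. Let $\theta^*=e_1+\dots+e_D$. Every nonzero atom $v$ other than $v_{1,\pm}$ satisfies $v^T\theta^*=1$. Also,

$$v_{1,\pm}(1-v_{1,\pm}^T\theta^*)=\pm e_1/4,\qquad\Lambda\theta^*=e_1/8.$$

It follows that

$$M(\widehat\theta-\theta^*)=\sum_iV_i(1-V_i^T\theta^*)-\Lambda\theta^*=\xi_1e_1.$$

Deleting the first row and the last column of $M$ leaves a triangular matrix. Since $e_d^T\theta^*=0$, Cramer's rule yields

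$$e_d^T\widehat\theta=\frac{(-1)^{d+1}K\prod_{j=1}^D\xi_j}{\det M}.\tag{A.2}$$

This is nonzero whenever $K\ge1$. There are finitely many samples of size at most $N+1$, and each fit is continuous in $\kappa$. We fix $\kappa>0$ so small that $e_d^T\widehat\theta$ is nonzero and has the sign in (A.2) for all such samples with $K\ge1$.

*Step 3: the probability of a change.* With probability $1/9$, we have $V_0=\kappa e_d$ and $V_1=e_D+e_d$. Condition on this event. The label of $X_0$ changes at the next observation if, for some $j$, either $B_j=0$ and $V_{m+1}=v_{j,+}$, or $B_j=1$ and $V_{m+1}=v_{j,-}$. The expected number of terms in $B_j$ is $(m-1)/(3D)$. By (A.1) and Jensen's inequality,

$$\beta_m\ge\frac19\cdot\frac16\Big\{2\Big(\frac{m-1}{3D}+1\Big)\Big\}^{-1/2}\ge\frac1{108}\min\big\{1,\sqrt{d/m}\big\}.$$

This proves (9).

Taking $N=n+k$ shows that the supremum in (10) is at least $k\min\{1,\sqrt{d/(n+k)}\}/108$. It is also at least $1/108$. This follows from (9) if $n=1$, and from (7), embedded in the first coordinate, if $n\ge2$. Averaging the two bounds gives the lower bound in (10). The upper bound follows from Theorem 2 and $\beta_m\le1$.

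Finally, consider $\lambda=0$. The case $d=1$ is unchanged. For $d\ge2$, take $\Lambda=0$ and choose $c_\pm$ with $c_\pm(1-c_\pm)=\pm1/4-1/\{8(N+1)\}$. Let $n_j$ count the copies of $v_{j,+}$ and $v_{j,-}$ together, and redefine $\xi_j=B_j/4-n_j/\{8(N+1)\}$. If $K\ge1$ and all $n_j\ge1$, then $M$ is positive definite, (A.2) holds, and $\xi_j$ has the same sign as before. When $m\ge4$ and $d\le m/(6\log m)$, the conditional probability that some $n_j$ is zero is at most

$$De^{-(m-1)/(3D)}\le d/m^2\le\tfrac14\sqrt{d/m}.$$

Step 3 thus loses at most $\frac1{54}\cdot\frac14\sqrt{d/m}$, which leaves $\beta_m\ge\sqrt{d/m}/216$. ∎

## A.4. Proof of Theorem 4

Subtracting a constant from $L$, we may assume $\inf L=0$. Put $g_0=-L'(0)>0$, and note that $L(0)>0$. Define

$$\delta=\frac1{25n},\qquad J=\lceil25n^{2/3}\rceil,\qquad a_j=(\cos j\delta,\ \sin j\delta)^T\quad(|j|\le J).$$

For large $n$, we have $n^{-1/3}\le J\delta<\pi/4$. Call a nonzero $W\in\mathbb R^2$ *admissible* if its polar angle $\arg W$ lies in $(-J\delta,J\delta)$. Lemma 3 describes the limiting projection.

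**Lemma 3** *For admissible $W$, there is a unique $\mu=\mu(W)\in[0,\infty)^{2J+1}$ such that $q=W-\sum_j\mu_ja_j$ and $\rho=\sum_j\mu_j$ satisfy*

$$a_j^Tq\le\rho\ \text{ for all }j,\qquad a_j^Tq=\rho\ \text{ whenever }\mu_j>0.\tag{A.3}$$

*Moreover, $\mu\ne0$, $q\ne0$ and $|\arg q|\le J\delta$. If $\mu_j>0$, then $|j\delta-\arg W|\le\delta$.*

**Proof of Lemma 3:** These are the Karush–Kuhn–Tucker conditions for $(q,\rho)$ to be the Euclidean projection of $(W,0)$ onto the polyhedral cone $\{(q,\rho):a_j^Tq\le\rho\text{ for all }j\}$. Hence a solution exists and $(q,\rho)$ is unique.

If $\mu=0$, then $a_0^TW\le0$, which contradicts admissibility. Thus $\rho>0$ and $q\ne0$. A line meets the unit circle at most twice, so at most two constraints in (A.3) are tight. Their normals $(-a_j,1)$ are linearly independent, so $\mu$ is unique.

Let $\gamma=\arg q$. Since $a_j^Tq>0$ for some $j$, we have $|\gamma|<3\pi/4$. Hence $|\gamma-j\delta|<\pi$ for all $j$, and the tight constraints are those minimizing $|\gamma-j\delta|$. If $\gamma>J\delta$, then $W=q+\mu_Ja_J$ has angle in $[J\delta,\gamma]$, contradicting admissibility. The case $\gamma<-J\delta$ is symmetric.

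Therefore $|\gamma|\le J\delta$, and every tight constraint has $|\gamma-j\delta|\le\delta/2$. The nonnegative combination $W=q+\sum_j\mu_ja_j$ then also has angle within $\delta/2$ of $\gamma$. The last claim follows. ∎

We next define the distribution. It depends on a vector $\eta\in\mathbb R^{2J+1}$ and a scale $t\in(0,1)$. Choose $R_t>0$ with $L(R_tt^2/2)\le t^4$, and put $p=n^{-1/6}$. Let $V$ take the following values in $\mathbb R^4$:

- the two *small atoms* $t(1,\pm1,0,0)^T$, each with probability $(1-p)/4$;
- the *wall atoms* $R_tw_j$, where $w_j=(-a_j^T,1,t\eta_j)^T$ and $|j|\le J$, each with probability $p/(2J+1)$;
- the *probe atom* $t^3e_4$, with probability $(1-p)/2$.

Let $Y$ be an independent uniform sign, and put $X=YV$. For sufficiently small $c>0$, the vector $(1,0,2,c)^T$ has positive inner product with every atom. The distribution is therefore linearly separable.

In a sample, let $K$ be the number of small atoms, let $B$ be the sum of the signs of their second coordinates, and put $W=(K,B)^T$. For admissible $W$, define $H_\eta(W)=\sum_j\mu_j(W)\eta_j$.

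**Lemma 4** *Fix $\eta$, $\lambda>0$, and the number of copies of each atom in the sample. Suppose that every wall atom occurs, $W$ is admissible, and $H_\eta(W)\ne0$. For all sufficiently small $t$, the minimizer $\widehat\theta$ of (1) satisfies*

$$\mathrm{Err}(\widehat\theta)=\frac{1-p}2\,\mathbb 1\{H_\eta(W)<0\}.$$

**Proof of Lemma 4:** All order symbols in this proof refer to $t\to0$. At $\theta=t^2e_3$, each wall atom has loss at most $t^4$, and every other atom has loss $L(0)$. At $\widehat\theta$, convexity shows that each small or probe atom has loss at least $L(0)-\sqrt2g_0t\|\widehat\theta\|$. Comparing the two objective values gives

$$\frac\lambda2\|\widehat\theta\|^2+\sum_{i:\,V_i\text{ is a wall atom}}L(V_i^T\widehat\theta)\le O(t)\|\widehat\theta\|+O(t^4).$$

Thus $\|\widehat\theta\|=O(t)$, and each wall atom has loss $O(t^2)$. Since $L(u)\ge L(0)>0$ for $u\le0$, we obtain, for small $t$,

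$$w_j^T\widehat\theta>0\quad\text{for all }j.\tag{A.4}$$

The optimality condition for (1) is $\lambda\widehat\theta=\sum_{i\ge1}g_iV_i$, where $-g_i$ is a subgradient of $L$ at $V_i^T\widehat\theta$. Assumption (L1) gives $g_i\ge0$. For small and probe atoms, $V_i^T\widehat\theta\to0$, so Assumption (L2) gives $g_i\to g_0$. Define

$$\varphi=\frac{\lambda\widehat\theta}{g_0t},\qquad\mu_j^t=\frac{R_t}{g_0t}\sum_{i:\,V_i=R_tw_j}g_i\ge0.$$

The optimality condition becomes

$$(\varphi_1,\varphi_2)^T=W-\sum_j\mu_j^ta_j+o(1),\qquad\varphi_3=\sum_j\mu_j^t,\qquad\varphi_4=t\sum_j\mu_j^t\eta_j+O(t^2).\tag{A.5}$$

Since $\varphi$ is bounded, so is $\mu^t$. Consider any subsequence along which $\mu^t$ converges to some $\mu$, and define $q$ and $\rho$ from $\mu$ as in Lemma 3. By (A.5), $w_j^T\varphi\to\rho-a_j^Tq$. This limit is nonnegative by (A.4).

Suppose that the limit is positive for some $j$. Then eventually $u=R_tw_j^T\widehat\theta\ge R_tt^2$. For each copy $i$ of this wall atom, the subgradient inequality gives

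$$t^4\ge L(R_tt^2/2)\ge L(u)+g_i(u-R_tt^2/2)\ge g_iR_tt^2/2.$$

Hence $\mu_j^t=O(t)$, and so $\mu_j=0$. Every subsequential limit therefore satisfies (A.3). By Lemma 3, $\mu^t\to\mu(W)$.

It now follows from (A.5) that $\varphi_4/t\to H_\eta(W)$. For small $t$, the probe atom thus has a nonzero margin with the sign of $H_\eta(W)$. The wall atoms have positive margins by (A.4). The small atoms have positive margins because $(\varphi_1,\varphi_2)^T\to q\ne0$ and $|\arg q|<\pi/4$. This proves the formula for the error. ∎

**Proof of Theorem 4:** The law of the atom types does not depend on $\eta$ or $t$. We first show that a new small atom changes the support of $\mu(W)$, then choose $\eta$, and finally choose $t$. All asymptotic statements now refer to $n\to\infty$. They are uniform over $n\le m\le2n$ and do not involve $L$ or $\mathcal G$.

*Step 1: disjoint supports.* Let $W_m=(K_m,B_m)^T$ be computed from the first $m$ observations. Let $\mathcal E_m$ be the event that

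- every wall atom occurs among the first $m$ observations;
- $K_m\ge n/4$ and $|B_m|\le n^{2/3}/8$;
- $V_{m+1}$ is a small atom.

Since $2J+1\le53n^{2/3}$, the probability that some wall atom is missing is at most $53n^{2/3}\exp(-n^{1/6}/53)=o(1)$. Chebyshev's inequality handles the conditions on $K_m$ and $B_m$. Hence $P(\mathcal E_m)=1/2-o(1)$.

On $\mathcal E_m$, and for large $n$, both slopes $B_m/K_m$ and $B_{m+1}/K_{m+1}$ are smaller than $n^{-1/3}$ in absolute value. Thus $W_m$ and $W_{m+1}$ are admissible. Furthermore,

$$\Big|\frac{B_m\pm1}{K_m+1}-\frac{B_m}{K_m}\Big|\ge\frac{K_m-|B_m|}{K_m(K_m+1)}\ge\frac1{2(K_m+1)}\ge\frac1{6n}.$$

The derivative of $\arctan$ is at least $1/2$ on $[-1,1]$, so the two angles differ by at least $1/(12n)>2\delta$. By Lemma 3, $\mu(W_m)$ and $\mu(W_{m+1})$ are nonzero and have disjoint supports.

*Step 2: choice of $\eta$.* For fixed $\eta$, define

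$$Q_m(\eta)=P\big\{\mathcal E_m,\ H_\eta(W_m)H_\eta(W_{m+1})<0\big\}.$$

Draw the $\eta_j$ independently from $N(0,1)$. For each outcome in $\mathcal E_m$, Step 1 shows that the two values of $H_\eta$ are independent, centered, nondegenerate Gaussian variables. Therefore

$$E_\eta[Q_m(\eta)]=P(\mathcal E_m)/2=1/4-o(1).$$

Let $b_j$ be the probability that $\mathcal E_m$ occurs and that $\arg W_m$ or $\arg W_{m+1}$ is within $\delta$ of $j\delta$. By Lemma 3, changing $\eta_j$ alone changes $Q_m(\eta)$ by at most $b_j$. Each angle is within $\delta$ of at most three grid points, so $\sum_jb_j\le6$.

To bound a single $b_j$, consider either of the two sample sizes and condition on its value of $K\in[n/4,2n+1]$. The derivative of $\tan$ is at most $2$ on $[-\pi/4,\pi/4]$. The angle condition therefore confines $B$ to an interval of length at most $4\delta K<1$. A sum of $K$ uniform signs takes any one value with probability at most $K^{-1/2}$. Hence $b_j\le4n^{-1/2}$, and $\sum_jb_j^2\le24n^{-1/2}$.

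The bounded differences inequality (McDiarmid, 1989) gives

$$P_\eta\big\{Q_m(\eta)<E_\eta[Q_m(\eta)]-0.01\big\}\le\exp\Big(-\frac{2(0.01)^2}{\sum_jb_j^2}\Big)\le\exp\Big(-\frac{\sqrt n}{120000}\Big).$$

A union bound over $m$ shows that, for large $n$, some $\eta$ satisfies $Q_m(\eta)\ge0.23$ for all $n\le m\le2n$. We fix such an $\eta$.

*Step 3: choice of $t$.* There are finitely many penalties in $\mathcal G$ and finitely many count vectors of total size at most $2n+1$. Choose $t$ so small that the conclusion of Lemma 4 holds for all combinations that satisfy its hypotheses. Take $n$ large enough that $(1-p)/2\ge0.48$.

On the event defining $Q_m(\eta)$, one of $\widehat\theta_m$ and $\widehat\theta_{m+1}$ has error zero and the other has error $(1-p)/2$, whichever penalties are used. This proves the first inequality in (11). The probability that two classifiers disagree is at least the difference of their errors, so $\beta_m\ge0.23\times0.48>0.1$.

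For the replace-one version, suppose that one sample satisfies the event defining $Q_m(\eta)$, while the last observation of the other is the probe atom. The latter sample has $W=W_m$, so the two errors again differ by $(1-p)/2$. Exchanging the roles of the samples gives a disjoint event of the same probability. Hence $\beta_m'\ge2\times0.23\times0.48^2>0.1$. This concludes the proof of Theorem 4. ∎
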